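# A SHORT CONVERGENCE PROOF FOR THE PROJECTED GRADIENT FOOTPOINT ALGORITHM – LOCAL RATE AND CORRECTED STEPLENGTH BOUND

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* footpoint, projected gradient method, local linear convergence, principal curvatures.

## 1. Introduction

This note is motivated by the paper [8] of Pottmann and Hofer on minimizing a positive definite quadratic function over an $m$-dimensional surface $\Phi\subset\mathbb R^n$, $1\le m<n$. In the metric defined by that function, the task is to find the point of $\Phi$ nearest to a given point $\mathbf p$. A solution $\mathbf p^*$ is a normal footpoint, that is, $\mathbf p-\mathbf p^*$ is orthogonal to the tangent space at $\mathbf p^*$. The main result of [8], Theorems 1 and 2 there, describes the local convergence of a projected gradient algorithm. It does so in terms of the distance $d=\|\mathbf p-\mathbf p^*\|$ and the principal curvatures $\kappa_1\le\dots\le\kappa_m$ at $\mathbf p^*$ with respect to the normal pointing to $\mathbf p$.

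We give a short proof based on one observation. Without changing the current step of the algorithm, the possibly distant point $\mathbf p$ can be replaced by an explicit point close to $\mathbf p^*$. After this replacement, both projections in the algorithm are corrections of second order.

For a surface which is $C^2$ near $\mathbf p^*$, we prove that the algorithm with a constant steplength $s>0$ is locally linearly convergent exactly if

$$d\kappa_m<1\quad\text{and}\quad s<\frac{2}{1-d\kappa_1}. \tag{1}$$

The return to the surface may use a regular $C^2$ parametrization or any uniformly transversal projection.

Condition (1) corrects the bound $2/|d\kappa_{max}-1|$ printed in Theorem 2 of [8]. That bound is right if $\kappa_{max}$ is read as the curvature maximizing $|d\kappa_i-1|$, and so it is right for curves. It is false in general if $\kappa_{max}$ is the largest curvature, or the one of largest modulus (Remark 2). Since (1) is also necessary, our result contains every true case of the printed statement.

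We work with the standard inner product and return to general quadratic functions in subsection 3.4.

## 2. Convergence via differentiation of the iteration

We first recall the existing arguments, in order to show which parts of them can be dispensed with.

The proof in [8] solves the normal equations for the projection into the tangent space and expands the solution, using third derivatives. It then identifies the resulting matrix with the Weingarten map of a projected surface. A further expansion treats the return to $\Phi$. For a parametrized surface the algorithm is the damped Gauss–Newton method, and the description of its rate by curvatures is classical; see Ramsin and Wedin [9] and Ruhe [10].

The shortest earlier route known to us regards the algorithm as Riemannian gradient descent for $f(\mathbf x)=\frac12\|\mathbf x-\mathbf p\|^2$. It combines three results.

1. Projection along a smooth field of transversal spaces is a retraction (Absil and Malick [2]).
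2. For a retraction, the iteration map has the derivative $I-s\operatorname{Hess}f$ at a critical point (see Boumal [3, Chapter 4]).
3. Differentiation of the tangent projector gives $\operatorname{Hess}f=I-dW$, with $W$ the Weingarten map (see Absil, Mahony and Trumpf [1]).

Related analyses use perturbation bounds for pseudoinverses [4] or, for a different iteration, derivatives of the nearest point map [11].

Below, the identity (4) and the inequality (5) take the place of the normal equations and of items 2 and 3. We invert no Gramian matrix, differentiate no projector and use no covariant derivative. Item 1 is replaced by a direct estimate, for which the projection need not even be continuous.

Two ingredients are borrowed. The passage from a linearization of norm less than one to local convergence is Ostrowski's argument [7, Section 10.1]. The representation of a surface as a graph over its tangent space is classical. Manton [6, Section 7.4] uses it, together with the intersection of a nearby normal space and the fixed tangent space, to study the nearest point map of a $C^2$ manifold. This is the closest precedent we know for our construction, which uses the parallel to that normal space through $\mathbf p$. For earlier work on gradient projection on surfaces, see Luenberger [5]. We claim no novelty for the rate, and no result of these references is assumed in the proof.

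## 3. Convergence via replacement of the given point

Let $\mathbf p^*$ be a normal footpoint of $\mathbf p$, let $\Phi$ be a $C^2$ submanifold near $\mathbf p^*$, and let $T$ be its tangent space there. One iteration of the algorithm takes $\mathbf x_c\in\Phi$ to $\mathbf x_+\in\Phi$ as follows.

1. Let $\mathbf p_T$ be the point nearest to $\mathbf p$ in the affine tangent space $T_c$ at $\mathbf x_c$.
2. Form $\mathbf x_s=(1-s)\mathbf x_c+s\,\mathbf p_T$ and return to $\Phi$ by one of two rules.
   - **(A)** *Linearization.* Fix a regular $C^2$ parametrization $\mathbf c$ of $\Phi$ near $\mathbf p^*=\mathbf c(0)$. Write $\mathbf x_c=\mathbf c(\mathsf a)$ and $\mathbf x_s-\mathbf x_c=D\mathbf c(\mathsf a)\mathsf w$, and put $\mathbf x_+=\mathbf c(\mathsf a+\mathsf w)$.
   - **(B)** *Transversal projection.* Fix $\alpha>0$. Take an affine space $S$ of dimension $n-m$ through $\mathbf x_s$, all of whose directions make an angle of at least $\alpha$ with $T$. Let $\mathbf x_+$ be its intersection with $\Phi$ near $\mathbf p^*$.

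We call the algorithm *locally linearly convergent*, with factor $\theta<1$, if

$$\|\mathbf x_+-\mathbf p^*\|\le\theta\,\|\mathbf x_c-\mathbf p^*\|$$

for all $\mathbf x_c\in\Phi$ in some ball around $\mathbf p^*$. Iterates starting in this ball stay there, and after $k$ iterations the error is at most $\theta^k$ times the initial one.

### 3.1. The surface as a graph and convergence analysis

Take $\mathbf p^*$ as origin. Then $\mathbf p=d\mathbf n$ with a unit vector $\mathbf n\in T^\perp$, chosen arbitrarily if $d=0$. Near the origin, $\Phi$ consists of the points

$$\mathbf u+\mathbf h(\mathbf u),\qquad \mathbf u\in T,\quad \mathbf h(\mathbf u)\in T^\perp,$$

where $\mathbf h$ is $C^2$, $\mathbf h(0)=0$ and $D\mathbf h(0)=0$.

The curvatures in [8] are those of the orthogonal projection $\Phi^N$ of $\Phi$ into $T+\mathbb R\mathbf n$. This is the graph of the scalar function $\varphi=\mathbf n\cdot\mathbf h$. As $\nabla\varphi(0)=0$, its principal curvatures $\kappa_1\le\dots\le\kappa_m$ at the origin are the eigenvalues of the symmetric map $W=\nabla^2\varphi(0)$.

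Write $\mathbf x_c=\mathbf u+\mathbf h(\mathbf u)$ and $J=D\mathbf h(\mathbf u):T\to T^\perp$, and let $e=\|\mathbf x_c\|$ be the current error. The symbols $O$ and $o$ refer to $e\to0$ and are uniform for $s$ in a bounded set. We have

$$\|\mathbf u\|\le e,\qquad J=O(e),\qquad \mathbf h(\mathbf u)=O(e^2). \tag{2}$$

**Step 1.** The substitute for $\mathbf p$ is

$$\mathbf g:=J^{\top}\mathbf p=d\,\nabla\varphi(\mathbf u)\in T,\qquad \mathbf g=O(e). \tag{3}$$

The tangent vectors at $\mathbf x_c$ are the vectors $\mathbf v+J\mathbf v$ with $\mathbf v\in T$, and

$$(\mathbf p-\mathbf g)\cdot(\mathbf v+J\mathbf v)=\mathbf p\cdot J\mathbf v-\mathbf g\cdot\mathbf v=0. \tag{4}$$

Thus *$\mathbf p$ and $\mathbf g$ have the same nearest point $\mathbf p_T$ in $T_c$.* In particular, $\mathbf p_T$ is at least as close to $\mathbf g$ as the point $\mathbf x_c+(\mathbf g-\mathbf u)+J(\mathbf g-\mathbf u)$ of $T_c$. This says

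$$\|\mathbf p_T-\mathbf g\|\le\|\mathbf h(\mathbf u)+J(\mathbf g-\mathbf u)\|=O(e^2), \tag{5}$$

and therefore

$$\mathbf x_s=(1-s)\mathbf u+sd\,\nabla\varphi(\mathbf u)+O(e^2). \tag{6}$$

**Step 2.** Both rules satisfy

$$\mathbf x_+=\mathbf x_s+O(e^2). \tag{7}$$

For rule (A), note that $D\mathbf c(\mathsf a)\mathsf w=\mathbf x_s-\mathbf x_c=O(e)$ by (6). Regularity of $\mathbf c$ gives $\mathsf w=O(e)$, and Taylor's formula gives

$$\mathbf x_+-\mathbf x_s=\mathbf c(\mathsf a+\mathsf w)-\mathbf c(\mathsf a)-D\mathbf c(\mathsf a)\mathsf w=O(e^2).$$

Rule (B) is treated in subsection 3.2, using only (6).

Since $\nabla\varphi(\mathbf u)=W\mathbf u+o(e)$, equations (6) and (7) yield

$$\mathbf x_+=M\mathbf u+o(e),\qquad M=(1-s)I+sdW. \tag{8}$$

The map $M$ is symmetric, so its norm is the largest modulus of its eigenvalues. We arrive at the error estimate

$$\|\mathbf x_+\|\le\rho(s)\,e+o(e),\qquad \rho(s):=\max_i|1-s(1-d\kappa_i)|. \tag{9}$$

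Hence the algorithm is locally linearly convergent with every factor $\theta$ such that $\rho(s)<\theta<1$. For the full step we have $\rho(1)=d\max_i|\kappa_i|$, which gives Theorem 1 of [8].

**Theorem 1.** *Let $\Phi$ be $C^2$ near the normal footpoint $\mathbf p^*$, and suppose that $d|\kappa_i|<1$ for all principal curvatures of $\Phi^N$ at $\mathbf p^*$. Then the algorithm with $s=1$ and rule (A) or (B) is locally linearly convergent.*

The constant in (9) cannot be lowered. Let $\mathbf u$ tend to $0$ along an eigenvector of $M$ whose eigenvalue has modulus $\rho(s)$. Then $\|\mathbf u\|/e\to1$ by (2), and $\|\mathbf x_+\|/e\to\rho(s)$ by (8). So every convergence factor is at least $\rho(s)$. Finally, $\rho(s)<1$ means $0<s(1-d\kappa_i)<2$ for all $i$, which for $s>0$ is condition (1). This gives the main theorem.

**Theorem 2.** *Let $\Phi$ be $C^2$ near the normal footpoint $\mathbf p^*$, and let $\kappa_1\le\dots\le\kappa_m$ be the principal curvatures of $\Phi^N$ at $\mathbf p^*$. The algorithm with constant steplength $s>0$ and rule (A) or (B) is locally linearly convergent if and only if $d\kappa_m<1$ and*

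$$s<\frac{2}{1-d\kappa_1}=\frac{2}{\max_i|d\kappa_i-1|}.$$

*In that case every $\theta\in(\rho(s),1)$ is a convergence factor, and no $\theta<\rho(s)$ is.*

*Remark 1.* The construction is easily drawn for a planar curve $(u,\varphi(u))$ and $\mathbf p=(0,d)$. The perpendicular from $\mathbf p$ to the current tangent has direction $(\varphi'(u),-1)$. It meets the horizontal axis in $\mathbf g=(d\varphi'(u),0)$, and $d\varphi'(u)=d\kappa u+o(u)$. Near $\mathbf g$, the axis and the current tangent are only $O(u^2)$ apart.

*Remark 2.* The correction of the steplength bound is needed. Consider the cylinder $\mathbf c(a_1,a_2)=(a_1,\sin a_2,1-\cos a_2)$ and $\mathbf p=(0,0,\frac12)$. The unique nearest point is the origin, with $d=\frac12$, $\kappa_1=0$ and $\kappa_2=1$. With $\kappa_{max}=1$, the bound printed in [8] admits all $0<s<4$. For $\mathbf x_c=(t,0,0)$, however, we get $\mathbf p_T=0$, and both rules give $\mathbf x_+=\mathbf x_s=(1-s)\mathbf x_c$. For $s=2$ the iterates oscillate forever, and for $s=3$ the error doubles in each iteration.

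*Remark 3.* In [8], errors are measured in the parameter domain. Put $A=D\mathbf c(0):\mathbb R^m\to T$ and $\mathbf x_+=\mathbf c(\mathsf a_+)$. Then $\mathbf u=A\mathsf a+O(e^2)$ and $\mathbf x_+=A\mathsf a_++O(e^2)$, so (8) becomes $\mathsf a_+=A^{-1}MA\,\mathsf a+o(e)$. Thus (9) also holds for parameter errors in the norm $\|A\mathsf a\|$ of the first fundamental form.

No other norm allows more steplengths. Suppose only that $\|\mathbf x_k\|\le C\theta^k\|\mathbf x_0\|$ for all $k$ and all starting points $\mathbf x_0=\mathbf u+\mathbf h(\mathbf u)$ near the origin. For fixed $k$, iteration of (8) gives $\mathbf x_k=M^k\mathbf u+o(\|\mathbf x_0\|)$. Hence $\rho(s)^k\le C\theta^k$ for all $k$, and again $\rho(s)\le\theta$.

### 3.2. Transversal projection is a correction of second order

It remains to show that rule (B) is well defined and satisfies (7). By the angle condition, the direction space of $S$ is a graph over $T^\perp$:

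$$S=\{\mathbf x_s+\mathbf z+B\mathbf z:\ \mathbf z\in T^\perp\},$$

with a linear map $B:T^\perp\to T$ and $\|B\|\le\beta:=\cot\alpha$. Split $\mathbf x_s=\boldsymbol\xi+\boldsymbol\zeta$ with $\boldsymbol\xi\in T$ and $\boldsymbol\zeta\in T^\perp$. By (6), $\boldsymbol\xi=O(e)$ and $\boldsymbol\zeta=O(e^2)$. A surface point $\mathbf v+\mathbf h(\mathbf v)$ lies in $S$ exactly if

$$\mathbf v=\Psi(\mathbf v):=\boldsymbol\xi+B\big(\mathbf h(\mathbf v)-\boldsymbol\zeta\big).$$

Fix $r>0$ such that $\beta\|D\mathbf h\|\le\frac12$ on the ball $\|\mathbf v\|\le r$. There $\Psi$ has Lipschitz constant at most $\frac12$, and $\Psi(0)=O(e)$. For small $e$ it maps the ball into itself, and so it has a unique fixed point $\mathbf u_+$ in the ball. This defines $\mathbf x_+=\mathbf u_++\mathbf h(\mathbf u_+)$.

From $\|\mathbf u_+\|\le\|\Psi(0)\|+\frac12\|\mathbf u_+\|$ we get $\mathbf u_+=O(e)$. Hence $\mathbf z:=\mathbf h(\mathbf u_+)-\boldsymbol\zeta=O(e^2)$, and

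$$\mathbf x_+-\mathbf x_s=\mathbf z+B\mathbf z=O(e^2).$$

This proves (7) and completes the proof of Theorems 1 and 2. ∎

The admissible projections of [8] follow the fibres of a differentiable fibration by affine spaces transversal to $\Phi$. They fall under rule (B): the fibre through $\mathbf p^*$ makes a positive angle with $T$, and by continuity the nearby fibres make at least half that angle. Rule (B) also allows a new choice of $S$ in each iteration.

### 3.3. Stepsize selection and quadratic convergence

The passage from (6) and (7) to (8) adds only the term $sd(\nabla\varphi(\mathbf u)-W\mathbf u)$. So the remainder in (8), and with it the one in (9), is $O(e^2)$ if $d=0$ or if $\mathbf h$ has Lipschitz continuous second derivatives. The latter covers the bounded third derivatives assumed in [8]. In both cases

$$\|\mathbf x_+\|\le\rho(s)\,e+Ce^2. \tag{10}$$

This contains the two instances of local quadratic convergence found in [8], since $\rho(s)=0$ in each. The first is $d=0$ with $s=1$, for which a $C^2$ surface suffices. The second is a curve with Lipschitz continuous second derivatives, $d\kappa_1<1$ and $s=1/(1-d\kappa_1)$.

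For a $C^2$ surface with $d\kappa_m<1$, the steplength may also vary from one iteration to the next within a compact subset of $\big(0,\,2/(1-d\kappa_1)\big)$. The maximum of $\rho$ on such a set is less than one, and the remainder in (9) is uniform. Local linear convergence is therefore retained.

### 3.4. Summary for a general quadratic function

Let $F(\mathbf x)=\mathbf x^{\top}Q\mathbf x+2\mathbf q^{\top}\mathbf x+q$ with $Q$ symmetric and positive definite. Put $\mathbf p=-Q^{-1}\mathbf q$ and $\langle\mathbf v,\mathbf w\rangle=\mathbf v^{\top}Q\mathbf w$. Then

$$F(\mathbf x)=F(\mathbf p)+\langle\mathbf x-\mathbf p,\mathbf x-\mathbf p\rangle,$$

so a local minimizer of $F$ on $\Phi$ is a normal footpoint for this inner product. Our argument applies to any inner product on $\mathbb R^n$, and we obtain the following.

**Corollary.** *Let $\mathbf p^*$ be a local minimizer of $F$ on $\Phi$, with $\Phi$ of class $C^2$ near $\mathbf p^*$. Measure distances, angles and curvatures with $\langle\cdot,\cdot\rangle$. Then the algorithm with constant steplength $s>0$ and rule (A) or (B) is locally linearly convergent to $\mathbf p^*$ if and only if (1) holds.*
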